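# Taylor Polynomials That Guarantee Superlinear Convergence of Generalized Newton Algorithms in Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton algorithms of Mordukhovich and Sarabi converge superlinearly to tilt-stable minimizers of conic programs whose constraints $f(x)\in\Theta$ are nondegenerate. We ask when, at a degenerate minimizer, this behavior is still guaranteed by the Taylor polynomial of $f$ of a given degree $k\ge2$. We answer the question for every closed convex set $\Theta$ definable in an o-minimal structure. Under Robinson's constraint qualification, the algorithms take superlinear steps for all $\mathcal C^k$ constraints with the given Taylor polynomial if and only if one inequality, called nondegeneracy of order $k$, holds. Sufficiency needs only metric subregularity, and it follows from a chain rule for the semismooth\* property that allows nonunique multipliers. For semialgebraic cone reducible $\Theta$, almost every polynomial perturbation of a smooth finite-parameter family of constraints has finite order at all feasible points for all parameter values.

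**Key words.** Generalized Newton method, tilt stability, semismooth\* mappings, degenerate conic programs, sufficiency of jets.

**Mathematics Subject Classification.** 90C31, 49J52, 49J53, 58K40

## 1 Introduction

Mordukhovich and Sarabi [17] designed Newton algorithms, based on coderivatives and on graphical derivatives, for computing tilt-stable local minimizers. Their final application is to the problem

$$\text{minimize }\ \psi(x)\ \text{ subject to }\ x\in\Omega:=\{x\in\mathbb R^n\mid f(x)\in\Theta\},\tag{1.1}$$

where $\psi$ and $f$ are $\mathcal C^2$-smooth and $\Theta\subset\mathbb R^m$ is closed and convex. Superlinear convergence to $\bar x$ follows once the normal cone mapping $N_\Omega$ is *semismooth\** at $(\bar x,\bar v)$, where $\bar v:=-\nabla\psi(\bar x)$. In [17, Proposition 7.5] this property is transferred from $N_\Theta$ to $N_\Omega$ for $\mathcal C^2$-cone reducible $\Theta$ under the *nondegeneracy condition*

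$$\operatorname{span}N_\Theta(f(\bar x))\cap\ker\nabla f(\bar x)^*=\{0\}.\tag{1.2}$$

The authors point out that this chain rule is their reason for assuming (1.2), and that a version under weaker conditions would improve their convergence theorem.

The other results known to us are of two kinds. Those of the first kind impose first-order regularity conditions at $\bar x$. They include the work of Meng, Sun and Zhao [14] on cone reducible sets and Benko's directional chain rule for polyhedral $\Theta$ [2, Corollary 5.3]. Those of the second kind require exact information about $f$ on a whole neighborhood. Examples are constant rank conditions in nonlinear programming [15, 18] and tameness of the entire problem; see [4] and [10, Proposition 2.10]. Such assumptions can be destroyed by a perturbation that vanishes to infinite order at $\bar x$.

This leads to the question studied here. *At a degenerate minimizer, when do finitely many derivatives of the constraints guarantee superlinear convergence?* The answer for derivatives up to order $k$ is the inequality

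$$\|\nabla f(x)^*\mu\|^2+\langle\mu,\eta\rangle\ge c\,\|x-\bar x\|^{2k-2}\|\mu\|^2\quad\text{whenever }\mu\in DN_\Theta(y,\lambda)(\eta),\tag{1.3}$$

imposed at the approximate KKT triples $(x,y,\lambda)$ specified in Definition 2.3. It lets nondegeneracy be lost as $x\to\bar x$, but only at a prescribed polynomial rate. The second term accounts for the curvature of $\Theta$.

We prove that (1.3) and metric subregularity yield the semismooth\* chain rule for $\mathcal C^k$ constraints. No cone reducibility, strict complementarity, or uniqueness of multipliers is assumed. Conversely, if (1.3) fails and Robinson's constraint qualification holds, then the chain rule and the superlinear estimate for Newton steps fail for some $\mathcal C^k$ mapping with the same Taylor polynomial. In that setting no weaker condition on the first $k$ derivatives can suffice. Finally, although (1.2) fails unavoidably in one-parameter families, we show that (1.3) holds for some $k$ throughout almost every family with any finite number of parameters.

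Several ideas come from earlier work. Inequality (1.3) is modeled on Kuo's criterion for a jet to determine the topology of a zero set [13]; see [20] for stratified versions. Perturbing a mapping along a sequence of points is the method of Bochnak and Łojasiewicz [3]. Gfrerer and Mordukhovich [8] likewise used modified constraints with the same 2-jet to show that their conditions for tilt stability are sharp. Curve selection was brought to semismoothness by Bolte, Daniilidis and Lewis [4]. Our last theorem parallels Tougeron's principle that finite determinacy holds in general [19], stated in the language of prevalence [12].

Section 2 collects the background and defines nondegeneracy of order $k$. Section 3 derives estimates for tangents to graphs of normal cone mappings. Section 4 proves the chain rule and its converse, and Section 5 applies them to the Newton algorithms. Section 6 makes the condition explicit for nonlinear programs and gives examples. Section 7 treats parametric families.

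Our notation follows [17]. Thus $T$ and $N$ denote the contingent cone and the limiting normal cone, $D$ and $D^*$ the graphical derivative and the limiting coderivative, and $\operatorname{co}\overline\nabla g$ Clarke's generalized Jacobian. The *$k$-jet* of $f$ at $\bar x$ is its Taylor polynomial of degree $k$. The letter $C$ denotes constants that may change from line to line.

## 2 Definitions and Preliminaries

Throughout the paper, $f\colon\mathbb R^n\to\mathbb R^m$ is at least $\mathcal C^2$-smooth, and $\Theta$ is closed, convex, and *definable* in an o-minimal structure on the real field [7]. This covers convex polyhedra and the second-order, semidefinite, power, and exponential cones. The mapping $f$ is not assumed to be definable. Put

$$G:=\operatorname{gph}N_\Theta,\qquad S:=\operatorname{gph}N_\Omega,\qquad \Lambda(x,v):=\{\lambda\in N_\Theta(f(x))\mid\nabla f(x)^*\lambda=v\},$$

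and fix $(\bar x,\bar v)\in S$.

Following Gfrerer and Outrata [9], a mapping with graph $\Gamma$ is *semismooth\** at $\bar z\in\Gamma$ if for each $\varepsilon>0$ we have $|\langle z^*,z-\bar z\rangle|\le\varepsilon\|z^*\|\,\|z-\bar z\|$ for all $z\in\Gamma$ near $\bar z$ and all $z^*\in N_\Gamma(z)$. This property is preserved by local $\mathcal C^1$ diffeomorphisms of the space containing $\Gamma$. A locally Lipschitzian mapping $g\colon\mathbb R^n\to\mathbb R^n$ is semismooth\* at $\bar z$ if and only if

$$g(z)-g(\bar z)-B(z-\bar z)=o(\|z-\bar z\|)\quad\text{uniformly in }B\in\operatorname{co}\overline\nabla g(z).\tag{2.1}$$

It suffices to check (2.1) with $B=\nabla g(z)$ at points of differentiability; see [17, Proposition 2.4] and its proof. We also use the standard inclusions

$$\emptyset\ne Dg(z)(u)\subset\big(\operatorname{co}\overline\nabla g(z)\big)u,\qquad D^*g(z)(u)\subset\big(\operatorname{co}\overline\nabla g(z)\big)^*u.\tag{2.2}$$

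The *metric subregularity constraint qualification* (MSCQ) holds at $\bar x$ if $\operatorname{dist}(x;\Omega)\le\kappa\operatorname{dist}(f(x);\Theta)$ for some $\kappa>0$ and all $x$ near $\bar x$. It follows from *Robinson's constraint qualification* (RCQ), which reads $N_\Theta(f(\bar x))\cap\ker\nabla f(\bar x)^*=\{0\}$. Under MSCQ, every $x\in\Omega$ near $\bar x$ satisfies

$$N_\Omega(x)=\nabla f(x)^*N_\Theta(f(x)),\qquad\Lambda(x,v)\cap\kappa\|v\|\mathbb B\ne\emptyset\ \text{ for }v\in N_\Omega(x);\tag{2.3}$$

see, e.g., [16]. Choose a multiplier $\lambda'\in\Lambda(x',v')$ as in (2.3) and expand the inequality $\langle\lambda',f(x)-f(x')\rangle\le0$. This gives the prox-regularity estimate

$$\langle v',x-x'\rangle\le C\|x-x'\|^2\quad\text{for }x\in\Omega\text{ near }\bar x\text{ and }(x',v')\in S\text{ near }(\bar x,\bar v).\tag{2.4}$$

**Proposition 2.1 (tangential tests for semismoothness\*).** *Let MSCQ hold. For $(x,v)\in S$ write $t:=\|(x-\bar x,v-\bar v)\|$.*

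**(i)** *If $\langle a,x-\bar x\rangle-\langle w,v-\bar v\rangle=o(t)$ as $t\to0$, uniformly in $(w,a)\in T_S(x,v)\cap\mathbb B$, then $N_\Omega$ is semismooth\* at $(\bar x,\bar v)$.*

**(ii)** *If $N_\Omega$ is semismooth\* at $(\bar x,\bar v)$, then $T_S(x,v)$ contains a vector of the form $(x-\bar x,v-\bar v)+o(t)$.*

**Proof.** Let $\bar x=0$. Let $g$ be the gradient of the Moreau envelope of $\delta_\Omega-\langle\bar v,\cdot\rangle$ with a small parameter $r>0$. By (2.4) and [17, Proposition 6.1], $g$ is Lipschitzian near $0$, and the affine isomorphism

$$(x,v)\mapsto(z,g(z)):=\big(x+r(v-\bar v),\,v-\bar v\big)$$

maps $S$ locally onto $\operatorname{gph}g$. Hence $N_\Omega$ is semismooth\* at $(0,\bar v)$ exactly when $g$ is semismooth\* at $0$.

If $B=\nabla g(z)$ exists, then it is symmetric, and $(w,a):=(e-rBe,Be)\in T_S(x,v)$ for every $e\in\mathbb R^n$. Since $\langle a,x\rangle-\langle w,v-\bar v\rangle=\langle e,Bz-g(z)\rangle$, the assumption in (i) yields (2.1). For (ii), take $a\in Dg(z)(z)$ and $w:=z-ra$, and use (2.1) and (2.2). ∎

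Let $\Pi$ be the projection onto $\Theta$, so that $(y,\lambda)\in G$ if and only if $y=\Pi(y+\lambda)$. For $(y,\lambda)\in G$ define the linear subspace

$$L(y,\lambda):=\big\{(\eta,\mu)\mid B(\eta+\mu)=\eta\ \text{ for all }B\in\operatorname{co}\overline\nabla\Pi(y+\lambda)\big\}.$$

**Proposition 2.2 (tangents to the graph of $N_\Theta$).** *Let $(y,\lambda)\in G$ and $(\eta,\mu)\in T_G(y,\lambda)$.*

**(i)** *We have $\langle\mu,\eta\rangle\ge0$. Moreover, there are $(\eta_s,\mu_s)\to(\eta,\mu)$ as $s\downarrow0$ with $(y+s\eta_s,\lambda+s\mu_s)\in G$ for every $s>0$.*

**(ii)** *We have $L(y,\lambda)\subset T_G(y,\lambda)$, and $\langle\mu,\hat\eta\rangle=\langle\hat\mu,\eta\rangle$ for all $(\hat\eta,\hat\mu)\in L(y,\lambda)$.*

**(iii)** *The velocity of any $\mathcal C^1$ curve $(y(s),\lambda(s))$ in $G$ belongs to $L(y(s),\lambda(s))$ for almost every $s$.*

**Proof.** The mapping $\Pi$ is Lipschitzian and definable, and hence directionally differentiable. Thus $T_G(y,\lambda)$ is described by the equation $\eta=\Pi'(y+\lambda;\eta+\mu)$. Together with the monotonicity of $N_\Theta$, this proves (i).

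The same equation and (2.2) give the inclusion in (ii). They also give $B\in\operatorname{co}\overline\nabla\Pi(y+\lambda)$ with $\eta=Bd$ and $\mu=(I-B)d$, where $d:=\eta+\mu$. The matrix $B$ is symmetric because $\Pi$ is a gradient. With $\hat d:=\hat\eta+\hat\mu$, both products in (ii) therefore equal $\langle(B-B^2)d,\hat d\rangle$.

By [6, Theorem 5.8], a definable locally Lipschitzian function $\phi$ and an absolutely continuous curve $z$ satisfy $(\phi\circ z)'(s)=\langle u,z'(s)\rangle$ for almost every $s$ and all Clarke subgradients $u$ of $\phi$ at $z(s)$. Applying this to the components of $\Pi$ and to $z=y+\lambda$ proves (iii). ∎

We can now state the central condition.

**Definition 2.3 (nondegeneracy of order $k$).** Let $k\in\mathbb N$. The system $f(x)\in\Theta$ is *nondegenerate of order $k$ at $\bar x$ for $\bar v$* if for every $R>0$ there is $c>0$ such that (1.3) holds for all $x\in\mathbb R^n$ and $(y,\lambda)\in G$ with

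$$0<\|x-\bar x\|\le c,\quad\|y-f(x)\|\le c\|x-\bar x\|^k,\quad\|\lambda\|\le R,\quad\|\nabla f(x)^*\lambda-\bar v\|\le R\|x-\bar x\|.$$

Equivalently, there is no *$k$-degenerate sequence*. Such a sequence consists of points $x_j$ with $0<t_j:=\|x_j-\bar x\|\to0$, pairs $(y_j,\lambda_j)\in G$ with $\{\lambda_j\}$ bounded, and tangents $(\eta_j,\mu_j)\in T_G(y_j,\lambda_j)$ with $\|\mu_j\|=1$, such that

$$\begin{aligned}y_j-f(x_j)&=o(t_j^k),&\qquad\nabla f(x_j)^*\lambda_j-\bar v&=O(t_j),\\ \nabla f(x_j)^*\mu_j&=o(t_j^{k-1}),&\langle\mu_j,\eta_j\rangle&=o(t_j^{2k-2}).\end{aligned}\tag{2.5}$$

It is clear from (2.5) that the condition weakens as $k$ grows, and that for $f\in\mathcal C^k$ it depends on $f$ only through its $k$-jet at $\bar x$.

## 3 Basic Estimates for Tangent Vectors

No nondegeneracy is assumed in this section. The first lemma shows that each tangent to $G$ gives a lower bound on curvature.

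**Lemma 3.1 (curvature estimates).** *Let $(y,\lambda)\in G$ and $(\eta,\mu)\in T_G(y,\lambda)$.*

**(i)** *If $s_i\downarrow0$, $\zeta_i\to\zeta$, and $y+s_i\zeta_i\in\Theta$, then*

$$\langle\mu,\zeta\rangle-\langle\mu,\eta\rangle\le\liminf_{i\to\infty}\frac{-\langle\lambda,\zeta_i\rangle}{s_i}.$$

**(ii)** *Under MSCQ there is $C>0$ such that, if $(x,v)\in S$ is near $(\bar x,\bar v)$, $y=f(x)$, and $\lambda\in\Lambda(x,v)$, then*

$$\langle\nabla f(x)^*\mu,w\rangle-\langle\mu,\eta\rangle\le\langle a,w\rangle+C(1+\|\lambda\|)\|w\|^2\quad\text{for all }(w,a)\in T_S(x,v).\tag{3.1}$$

**Proof.** Take $(\eta_s,\mu_s)$ from Proposition 2.2(i) with $s=s_i$. Convexity of $\Theta$ gives $\langle\lambda+s\mu_s,\zeta_i-\eta_s\rangle\le0$ and $\langle\lambda,\eta_s\rangle\le0$. Hence $s\langle\mu_s,\zeta_i-\eta_s\rangle\le-\langle\lambda,\zeta_i\rangle$, which proves (i).

For (ii), choose $(x^i,v^i)=(x,v)+s_i(w^i,a^i)\in S$ with $s_i\downarrow0$ and $(w^i,a^i)\to(w,a)$. Then $\zeta_i:=(f(x^i)-f(x))/s_i\to\nabla f(x)w$. Taylor's formula, followed by (2.4) at $(x^i,v^i)$, gives

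$$\frac{-\langle\lambda,\zeta_i\rangle}{s_i}\le\frac{-\langle v,w^i\rangle}{s_i}+C\|\lambda\|\,\|w^i\|^2\le\langle a^i,w^i\rangle+C(1+\|\lambda\|)\|w^i\|^2.$$

Now apply (i). ∎

The set $\Theta$ is *$\mathcal C^2$-cone reducible* at $y$ if it coincides near $y$ with $h^{-1}(Q)$, where $Q$ is a closed convex cone, $h\in\mathcal C^2$, $h(y)=0$, and $\nabla h(y)$ is surjective [5].

**Proposition 3.2 (relation to classical nondegeneracy).** *Let $\Theta$ be $\mathcal C^2$-cone reducible at $y$. Suppose that $(\eta_j,\mu_j)\in T_G(y_j,\lambda_j)$, where $y_j\to y$, $\{\lambda_j\}$ is bounded, $\mu_j\to\mu$, and $\langle\mu_j,\eta_j\rangle\to0$. Then $\mu\in\operatorname{span}N_\Theta(y)$. In particular, if $y=f(\bar x)$, then (1.2) implies nondegeneracy of every order.*

**Proof.** After factoring out its lineality space, we may assume that $Q$ is pointed. Then $\operatorname{span}N_\Theta(y)=W^\perp$ with $W:=\ker\nabla h(y)$. Pairing $h$ with the orthogonal projection onto $W$ gives a local $\mathcal C^2$ diffeomorphism $\Phi$.

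Fix $\zeta\in W$. For large $j$ and small $|s|$, the curves $s\mapsto\Phi^{-1}(\Phi(y_j)+s(0,\zeta))$ lie in $\Theta$. They have the form $y_j+s\zeta_j+O(s^2)$ uniformly in $j$, with $\zeta_j\to\zeta$. Since both signs of $s$ are allowed, $\langle\lambda_j,\zeta_j\rangle=0$. Lemma 3.1(i), applied to $\alpha(\eta_j,\mu_j)$, yields

$$\alpha\langle\mu_j,\zeta_j\rangle-\alpha^2\langle\mu_j,\eta_j\rangle\le C\quad\text{for all }\alpha>0.$$

Letting $j\to\infty$ and then $\alpha\to\infty$ gives $\langle\mu,\zeta\rangle\le0$. Thus $\mu\in W^\perp$. For the last assertion, any cluster point of the vectors $\mu_j$ in (2.5) would violate (1.2). ∎

The next result produces tangents that point almost radially away from $(\bar x,\bar v)$. The error $o(t_j^k)$ in (3.3) is what later compensates for the growth of multiplier derivatives.

**Theorem 3.3 (almost radial tangents).** *Let $f\in\mathcal C^k$ with $k\ge2$. Suppose that $0<t_j:=\|(x_j-\bar x,v_j-\bar v)\|\to0$ and that $\lambda_j\in\Lambda(x_j,v_j)$ is a bounded sequence. Put $A_j:=\nabla f(x_j)$ and $H_j:=\nabla^2\langle\lambda_j,f\rangle(x_j)$. Then there are $\xi_j\in\mathbb R^n$ and $(\hat\eta_j,\hat\mu_j)\in L(f(x_j),\lambda_j)$ such that*

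$$\xi_j=x_j-\bar x+o(t_j),\qquad\hat\mu_j\to0,\tag{3.2}$$

$$\hat\eta_j=A_j\xi_j+o(t_j^k),\qquad H_j\xi_j+A_j^*\hat\mu_j=v_j-\bar v+o(t_j).\tag{3.3}$$

**Proof.** Let $\bar x=0$, and let $p$ be the $k$-jet of $f$. For $x\in\mathbb R^n$ and $(y,\lambda)\in G$ put $u:=\nabla p(x)^*\lambda-\bar v$ and $\tau:=\|(x,u)\|$. When $\tau>0$, let $\Delta(x,y,\lambda)$ be the infimum of

$$\frac{\|\xi-x\|}{\tau}+\|\mu\|+\frac{\|\eta-\nabla p(x)\xi\|}{\tau^k}+\frac{\|\nabla^2\langle\lambda,p\rangle(x)\xi+\nabla p(x)^*\mu-u\|}{\tau}\tag{3.4}$$

over $\xi\in\mathbb R^n$ and $(\eta,\mu)\in L(y,\lambda)$. The function $\Delta$ is definable, since it involves $p$ and not $f$.

We have $\nabla^l(f-p)(x)=o(\|x\|^{k-l})$ for $l=0,1,2$. Along the given sequence it follows that

$$u_j=v_j-\bar v+o(t_j),\qquad\tau_j/t_j\to1,\qquad f(x_j)-p(x_j)=o(\tau_j^k).$$

By the same estimates, (3.2) and (3.3) follow once we show that $\Delta(x_j,f(x_j),\lambda_j)\to0$.

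Suppose instead that these values are at least $\delta>0$ along a subsequence on which $\lambda_j\to\bar\lambda$. Then $(0,f(0),\bar\lambda,0)$ lies in the closure of the definable set

$$Z:=\big\{(x,y,\lambda,\varepsilon)\mid(y,\lambda)\in G,\ \tau>0,\ \|y-p(x)\|\le\varepsilon\tau^k,\ \Delta(x,y,\lambda)\ge\delta\big\}.$$

The curve selection lemma [7] provides a definable curve in $Z$ tending to this point. Along it $\tau$ is positive and tends to $0$. By the monotonicity theorem [7], we may assume that the curve is $\mathcal C^1$ and is parametrized by $s=\tau\in(0,s_0)$.

Every bounded definable function $\beta$ on $(0,s_0)$ satisfies $s\beta'(s)\to0$ as $s\downarrow0$. Indeed, the limit exists in $[-\infty,\infty]$, and a nonzero limit would make $\beta$ unbounded. Apply this to the components of $x(s)/s$, $u(s)/s$, $\lambda(s)$, and $\rho(s)/s^k$, where $\rho(s):=y(s)-p(x(s))=o(s^k)$. We obtain

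$$sx'=x+o(s),\qquad su'=u+o(s),\qquad s\lambda'\to0,\qquad s\rho'=k\rho+o(s^k)=o(s^k).$$

Thus (3.4) tends to $0$ for $(\xi,\eta,\mu):=s(x',y',\lambda')$. By Proposition 2.2(iii), this choice is admissible for almost every $s$. This contradicts $\Delta\ge\delta$. ∎

## 4 Chain Rule for Semismoothness\* and Its Converse

We begin with sufficiency.

**Theorem 4.1 (semismooth\* chain rule under finite-order nondegeneracy).** *Let $f\in\mathcal C^k$ with $k\ge2$, and let MSCQ hold at $\bar x$. If the system is nondegenerate of order $k$ at $\bar x$ for $\bar v$, then $N_\Omega$ is semismooth\* at $(\bar x,\bar v)$.*

**Proof.** Let $\bar x=0$ and suppose that the conclusion fails. By Proposition 2.1(i), there are $\varepsilon>0$, points $(x_j,v_j)\in S$ with $0<t_j:=\|(x_j,v_j-\bar v)\|\to0$, and tangents $(w_j,a_j)\in T_S(x_j,v_j)\cap\mathbb B$ such that

$$|\langle a_j,x_j\rangle-\langle w_j,v_j-\bar v\rangle|\ge\varepsilon t_j.\tag{4.1}$$

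For each fixed large $j$, choose $(x^i,v^i)=(x_j,v_j)+s_i(w^i,a^i)\in S$ with $s_i\downarrow0$ and $(w^i,a^i)\to(w_j,a_j)$. Choose also $\lambda^i\in\Lambda(x^i,v^i)$ as in (2.3). Along a subsequence, $\lambda^i$ converges to some $\lambda_j\in\Lambda(x_j,v_j)$ with $\|\lambda_j\|\le\kappa\|v_j\|$.

Apply Theorem 3.3 to $(x_j,v_j,\lambda_j)$ and keep its notation. After passing to a subsequence, one of the following cases occurs.

**Case 1:** $t_j=O(\|x_j\|)$. Then (1.3) holds at $(x_j,f(x_j),\lambda_j)$ for all large $j$, with a common constant $c$. We first find $\mu_j$ such that

$$(A_jw_j,\mu_j)\in T_G(f(x_j),\lambda_j),\qquad a_j=H_jw_j+A_j^*\mu_j.\tag{4.2}$$

Put $\sigma_i:=\|\lambda^i-\lambda_j\|$ and write

$$s_ia^i=\big(\nabla f(x^i)-A_j\big)^*\lambda^i+A_j^*(\lambda^i-\lambda_j).$$

Suppose that $\sigma_i/s_i\to\infty$ along a subsequence. Dividing by $\sigma_i$, we get a unit vector $\mu$ with $(0,\mu)\in T_G(f(x_j),\lambda_j)$ and $A_j^*\mu=0$. This contradicts (1.3). Hence the quotients $(\lambda^i-\lambda_j)/s_i$ are bounded, and any of their cluster points $\mu_j$ satisfies (4.2).

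By (4.2), the sequence $\{A_j^*\mu_j\}$ is bounded. Therefore (1.3) gives

$$c\|x_j\|^{2k-2}\|\mu_j\|^2\le\|A_j^*\mu_j\|^2+\langle A_j^*\mu_j,w_j\rangle\le C,$$

so $\mu_j=O(t_j^{1-k})$. Using (3.2), (4.2), (3.3), and Proposition 2.2(ii), we obtain

$$\begin{aligned}\langle a_j,x_j\rangle&=\langle w_j,H_j\xi_j\rangle+\langle\mu_j,A_j\xi_j\rangle+o(t_j)\\&=\langle w_j,H_j\xi_j\rangle+\langle\mu_j,\hat\eta_j\rangle+O(t_j^{1-k})\,o(t_j^k)+o(t_j)\\&=\langle w_j,H_j\xi_j+A_j^*\hat\mu_j\rangle+o(t_j)\\&=\langle w_j,v_j-\bar v\rangle+o(t_j).\end{aligned}$$

This contradicts (4.1).

**Case 2:** $x_j=o(t_j)$. Now (3.2) and (3.3) give

$$\xi_j=o(t_j),\qquad A_j^*\hat\mu_j=v_j-\bar v+o(t_j),\qquad\langle\hat\mu_j,\hat\eta_j\rangle=\langle A_j^*\hat\mu_j,\xi_j\rangle+o(t_j^k)=o(t_j^2).$$

For $\alpha>0$, both vectors $\pm(\alpha/t_j)(\hat\eta_j,\hat\mu_j)$ are tangent to $G$ by Proposition 2.2(ii). Substituting them into (3.1) yields

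$$\alpha\limsup_{j\to\infty}\frac{|\langle v_j-\bar v,w_j\rangle|}{t_j}\le C,$$

with $C$ independent of $\alpha$. Hence $\langle v_j-\bar v,w_j\rangle=o(t_j)$. Since also $\langle a_j,x_j\rangle=o(t_j)$, we again contradict (4.1). ∎

For the converse we assume RCQ, which, unlike MSCQ, is shared by all mappings with the same jet.

**Theorem 4.2 (jets that guarantee semismoothness\*).** *Let $f\in\mathcal C^k$ with $k\ge2$, and let RCQ hold at $\bar x$. The following are equivalent:*

**(i)** *The system is nondegenerate of order $k$ at $\bar x$ for $\bar v$.*

**(ii)** *For every $\tilde f\in\mathcal C^k$ with the same $k$-jet as $f$ at $\bar x$, the normal cone mapping of $\widetilde\Omega:=\tilde f^{-1}(\Theta)$ is semismooth\* at $(\bar x,\bar v)$.*

**Proof.** Both RCQ and (i) depend only on the $k$-jet, so Theorem 4.1 gives (i)$\Rightarrow$(ii).

Let (i) fail. Put $\bar x=0$ and take a $k$-degenerate sequence with $t_{j+1}<t_j/3$. The balls $\mathbb B_{t_j/2}(x_j)$ are then pairwise disjoint. By (2.5), we can choose $\beta_j>0$ with

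$$\beta_j=o(t_j^{k-1})\quad\text{and}\quad\langle\mu_j,\eta_j\rangle=o(\beta_j^2).$$

Define $E_j:=\mu_j\big(\beta_jx_j/t_j-\nabla f(x_j)^*\mu_j\big)^*$, an $m\times n$ matrix of norm $o(t_j^{k-1})$. Let $\chi$ be a $\mathcal C^\infty$ function supported in $\frac12\mathbb B$ and equal to $1$ near the origin. Set

$$\tilde f(x):=f(x)+\sum_j\chi\Big(\frac{x-x_j}{t_j}\Big)\big[y_j-f(x_j)+E_j(x-x_j)\big].$$

The $j$th term has derivatives of order $l\le k$ of size $o(t_j^{k-l})$. Thus the sum is smooth away from $0$, and its $l$th derivative is $o(\|x\|^{k-l})$. It follows that $\tilde f\in\mathcal C^k$ has the same $k$-jet as $f$. With $A_j:=\nabla\tilde f(x_j)$, the construction and (2.3) give

$$\tilde f(x_j)=y_j,\qquad A_j^*\mu_j=\beta_jx_j/t_j,\qquad v_j:=A_j^*\lambda_j\in N_{\widetilde\Omega}(x_j),\qquad v_j-\bar v=O(t_j).$$

Suppose that $N_{\widetilde\Omega}$ is semismooth\* at $(0,\bar v)$. By Proposition 2.1(ii), its graph has tangents $(w_j,a_j)=(x_j,v_j-\bar v)+o(t_j)$ at $(x_j,v_j)$. Fix $\alpha>0$ and apply (3.1) for $\tilde f$ to the tangent $(\alpha t_j/\beta_j)(\eta_j,\mu_j)$. We get

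$$\alpha\langle x_j,w_j\rangle-\alpha^2t_j^2\,\frac{\langle\mu_j,\eta_j\rangle}{\beta_j^2}\le Ct_j^2,$$

with $C$ independent of $\alpha$. Dividing by $t_j^2$ and letting $j\to\infty$ gives $\alpha\le C$ for every $\alpha>0$, which is absurd. Hence (ii) fails. ∎

**Remark 4.3 (comparison with known chain rules).** By Proposition 3.2, Theorem 4.1 contains [17, Proposition 7.5] for definable $\Theta$. By Theorem 4.2, under RCQ it contains every sufficient condition for semismoothness\* at $(\bar x,\bar v)$ that involves a $\mathcal C^k$ mapping $f$ only through its $k$-jet. It does not contain the results based on constant rank or analyticity, which use information absent from any jet. Inequality (1.3) may be viewed as a quantitative form, imposed only at points $x\ne\bar x$, of the second-order qualification condition studied in [11].

## 5 Newton Algorithms at Degenerate Minimizers

Let MSCQ hold, let $\bar x$ be a tilt-stable local minimizer of $\varphi:=\psi+\delta_\Omega$ with $\psi\in\mathcal C^2$, and let $\bar v=-\nabla\psi(\bar x)$. Tilt stability means that the minimizer of $\varphi-\langle v,\cdot\rangle$ over some ball around $\bar x$ is unique and Lipschitzian in $v$ near $0$, and equals $\bar x$ at $v=0$.

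As in [17, Section 6], restrict $\varphi$ to a compact neighborhood of $\bar x$ if necessary, and let $g:=\nabla e_r\varphi$ be the gradient of its Moreau envelope for a small $r>0$. Algorithms 4.1 and 5.1 of [17], applied to $e_r\varphi$, pass from $x$ to $x^+=x+d$, where respectively

$$-g(x)\in D^*g(x)(d)\qquad\text{or}\qquad-g(x)\in Dg(x)(d).\tag{5.1}$$

We say that an algorithm *takes superlinear steps* at $\bar x$ if

$$\|x^+-\bar x\|=o(\|x-\bar x\|)\ \text{ as }x\to\bar x,\ \text{ uniformly over the admissible directions }d.\tag{5.2}$$

In that case every sequence started close enough to $\bar x$ reaches $\bar x$ or converges to it Q-superlinearly.

**Theorem 5.1 (superlinear convergence determined by a finite jet).** *Let $f\in\mathcal C^k$ with $k\ge2$.*

**(i)** *In the setting above, let the system be nondegenerate of order $k$ at $\bar x$ for $\bar v$. Then for every small $r>0$ both algorithms (5.1) are well defined near $\bar x$ and take superlinear steps. If $\Theta$ is $\mathcal C^2$-cone reducible near $f(\bar x)$, the same holds for the second subderivative method [17, Algorithm 7.2].*

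**(ii)** *Let RCQ hold, and let nondegeneracy of order $k$ fail at $\bar x$ for $\bar v$. Then some $\tilde f\in\mathcal C^k$ with the same $k$-jet has the following property. For every $\psi\in\mathcal C^2$ with $\nabla\psi(\bar x)=-\bar v$ that has $\bar x$ as a tilt-stable minimizer over $\tilde f^{-1}(\Theta)$, and for every small $r>0$, estimate (5.2) fails for both algorithms. Such functions $\psi$ exist.*

**Proof.** By Proposition 6.1 of [17] and Claim 1 in the proof of its Theorem 6.2, $e_r\varphi$ is of class $\mathcal C^{1,1}$ near $\bar x$ and has $\bar x$ as a tilt-stable minimizer. Both inclusions (5.1) are then solvable near $\bar x$ by [17, Propositions 4.2 and 5.2]. Moreover, $g$ is Lipschitzian and strongly monotone there, with $g(\bar x)=0$. So the matrices in $\operatorname{co}\overline\nabla g(x)$ are symmetric, and their eigenvalues lie in a fixed compact subset of $(0,\infty)$.

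By (2.2), each step of either algorithm satisfies

$$x^+-\bar x=B^{-1}\big(B(x-\bar x)-g(x)\big)\quad\text{for some }B\in\operatorname{co}\overline\nabla g(x).$$

At points of differentiability, the step with $B=\nabla g(x)$ is admissible for both algorithms. Hence for each of them (5.2) is equivalent to (2.1) at $\bar x$. The $\mathcal C^1$ diffeomorphism

$$(x,v)\mapsto\big(x+r(\nabla\psi(x)+v),\ \nabla\psi(x)+v\big)$$

maps $S$ locally onto $\operatorname{gph}g$. Thus (5.2) holds if and only if $N_\Omega$ is semismooth\* at $(\bar x,\bar v)$. Theorems 4.1 and 4.2 now give the assertions about (5.1).

Under MSCQ and cone reducibility, Algorithm 7.2 of [17] is the second method in (5.1). This is shown in [17, Section 7] without using (1.2).

Finally, take $\psi(x):=-\langle\bar v,x\rangle+\frac K2\|x-\bar x\|^2$ with $K$ large. By (2.4), the mapping $\nabla\psi+N_{\widetilde\Omega}$ is locally strongly monotone around $(\bar x,0)$. Hence $\bar x$ is tilt-stable by [17, Proposition 2.2]. ∎

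Part (ii) concerns the step estimate (5.2) and does not by itself exhibit a slowly convergent sequence. Example 6.2 shows that such sequences can occur.

## 6 Applications to Nonlinear and Second-Order Cone Programs

First let $\Theta=\{0\}^l\times\mathbb R_-^{m-l}$. Put $E:=\{1,\dots,l\}$, and let $I$ index the inequalities active at $\bar x$. Let $\mathcal J$ be the family of nonempty sets $J$ with $E\subset J\subset E\cup I$ that contain the support of some $\lambda\in\Lambda(\bar x,\bar v)$. Write

$$f_J:=(f_i)_{i\in J},\qquad\sigma_J(x):=\min_{\|\mu\|=1}\|\nabla f_J(x)^*\mu\|.$$

The mapping $f_J$ is *2-regular* at $\bar x$ in the direction $u$ (see [1, 8]) if

$$\big[\nabla f_J(\bar x)^*\mu=0,\quad\nabla^2\langle\mu,f_J\rangle(\bar x)u+\nabla f_J(\bar x)^*\nu=0\big]\ \Longrightarrow\ \mu=0.\tag{6.1}$$

**Proposition 6.1 (finite-order nondegeneracy in nonlinear programming).**

**(i)** *Nondegeneracy of order $k$ holds if and only if there is $c>0$ such that, for all $J\in\mathcal J$ and $x$ near $\bar x$,*

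$$\|f_J(x)\|+\operatorname{dist}(f(x);\Theta)+\|x-\bar x\|\,\sigma_J(x)\ge c\|x-\bar x\|^k.\tag{6.2}$$

**(ii)** *Nondegeneracy of order $2$ holds if and only if $f_J$ is 2-regular at $\bar x$ in the direction $u$ whenever $J\in\mathcal J$, $u\ne0$, and for some $z\in\mathbb R^n$ the two numbers*

$$\nabla f_i(\bar x)u\qquad\text{and}\qquad\nabla f_i(\bar x)z+\nabla^2f_i(\bar x)(u,u)\tag{6.3}$$

*vanish for $i\in J$ and are nonpositive for $i\in I\setminus J$.*

**Proof.** Given a $k$-degenerate sequence, we may assume that $J:=\{i\mid(y_j)_i=0\}$ is constant and that $\lambda_j$ converges. Both $\mu_j$ and $\lambda_j$ are supported in $J$, so $J\in\mathcal J$. By (2.5), the left side of (6.2) at $x_j$ is $o(t_j^k)$.

Conversely, suppose that this left side is $o(t_j^k)$ along $x_j\to\bar x$ for some $J\in\mathcal J$. Obtain $y_j$ from $\Pi(f(x_j))$ by setting its coordinates in $J$ to zero. Take $\lambda\in\Lambda(\bar x,\bar v)$ supported in $J$, and obtain $\lambda_j$ by adding $t_j$ to each of its coordinates in $J$. Then $(0,\mu)\in T_G(y_j,\lambda_j)$ for every $\mu$ supported in $J$. Vectors $\mu_j$ attaining $\sigma_J(x_j)$ complete a $k$-degenerate sequence. This proves (i).

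Suppose that $J,u,z$ are as in (ii) and that $\mu\ne0$ and $\nu$ violate (6.1). Then (6.2) with $k=2$ fails along $x=\bar x+tu+\frac12t^2z$, as one sees by testing $\sigma_J$ with $\mu+t\nu$.

Conversely, let (6.2) with $k=2$ fail along $x_j=\bar x+t_ju_j$, where the unit vectors $u_j$ converge to $u$. Expand $f_i(x_j)$ to second order. The first numbers in (6.3) satisfy the stated relations, and the second ones do so up to $o(1)$ with $z=2u_j/t_j$. Since polyhedral cones are closed, an exact solution $z$ exists. We may assume that unit vectors $\mu_j$ attaining $\sigma_J(x_j)$ converge to some $\mu$. Then

$$\nabla f_J(\bar x)^*\mu_j/t_j+\nabla^2\langle\mu,f_J\rangle(\bar x)u\to0.$$

Hence $\nabla f_J(\bar x)^*\mu=0$, and the closedness of the range of $\nabla f_J(\bar x)^*$ gives $\nu$ violating (6.1). ∎

**Example 6.2 (every order occurs, and $\mathcal C^k$ smoothness is needed).** Consider the problem

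$$\text{minimize }\ x_2+\tfrac12\|x\|^2\ \text{ subject to }\ -x_2\le0,\quad\phi(x_1)-x_2\le0$$

in $\mathbb R^2$, where $\phi(0)=\phi'(0)=0$. Here $\bar x=0$ and $\bar v=(0,-1)$. RCQ holds, while the multipliers fill a segment. Only $J=\{1,2\}$ matters in (6.2), which reduces to

$$|\phi(u)|+|u\phi'(u)|\ge c|u|^k.$$

For $\phi(u)=u^k$ with $k\ge2$, the least order of nondegeneracy is therefore exactly $k$.

Now fix $k\ge3$ and $r>0$, and let

$$\phi(u):=-u^k\sin\frac{2\pi\ln|u|}{\ln(1+r)}.$$

The system is again nondegenerate of order $k$, but $\phi$ is only of class $\mathcal C^{k-1,1}$. Since $\nabla^2f(0)=0$, the constant in (2.4) can be taken arbitrarily small. So $0$ is tilt-stable, as in the proof of Theorem 5.1.

Put $u_j:=(1+r)^{-j}$ and $x^j:=(u_j,0)$. Then $\phi(u_j)=0$ and $\phi'(u_j)<0$. The point $x^{j+1}$ solves the proximal problem at $x^j$ over the half-plane $x_2\ge0$. Being feasible, it also solves this problem over $\Omega$, and so $g(x^j)=(u_{j+1},0)$.

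The corresponding critical cone is $\mathbb R_+\times\{0\}$. The subproblem of [17, Algorithm 7.2] minimizes $u_{j+1}w_1+\frac12w_1^2$ over this cone, and its solution is $w=0$. The algorithm thus generates the sequence $\{x^j\}$, which converges only linearly.

The next example shows the role of the curvature term in (1.3).

**Example 6.3 (degenerate second-order cone constraints).** Let $\Theta=\{(y',y_m)\mid\|y'\|\le y_m\}$ and $f(u,x_n)=(h(u),x_n)$, where $h\in\mathcal C^2$, $h(0)=0$, and $\nabla h(0)=0$. Assume that the quadratic part $h_2$ of $h$ has a surjective derivative at each of its nonzero roots. One such choice is $h_2(u)=(u_1^2-u_3^2,\,u_2^2-u_3^2)$. At $\bar x=0$ and $\bar v=(0,-1)$, RCQ holds and the multipliers fill an $(m-1)$-dimensional ball. We claim that the system is nondegenerate of order $2$.

Take a 2-degenerate sequence and drop the index $j$. By (2.5), $\lambda_m\to-1$. Hence $y_m=\|y'\|=O(t^2)$ and $x_n=O(t^2)$. Also $\mu_m\to0$ and $\nabla h(u)^*\mu'=o(t)$. Along a subsequence, $u/t$ and $\mu'$ tend to unit vectors $\bar u$ and $\bar\mu$ with $\nabla h_2(\bar u)^*\bar\mu=0$. Therefore $h_2(\bar u)\ne0$, and $\|y'\|\ge ct^2$ for some $c>0$.

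Near such a point, $G$ is given by $y_m=\|y'\|$ and $\lambda'=-\lambda_my'/\|y'\|$. Differentiating these equations gives, for large $j$,

$$\langle\mu,\eta\rangle=\frac{\|y'\|}{|\lambda_m|}\,\Big\|\mu'+\mu_m\frac{y'}{\|y'\|}\Big\|^2\ge\frac c2\,t^2.$$

This contradicts (2.5), and so Theorem 4.1 applies to every such $h$.

## 7 Applications to Parametric Families

Condition (1.2) cannot be arranged throughout a family of problems. For instance, after any small smooth perturbation of the constraints $-x\le0$ and $b-x\le0$ on $\mathbb R$, both are active at a common point for some value of $b$. We show that finite-order nondegeneracy can be arranged.

In this section $\Theta\ne\mathbb R^m$ is semialgebraic and $\mathcal C^2$-cone reducible at each of its points. This includes products of polyhedra, second-order cones, and semidefinite cones. Write $j^1f(x):=(f(x),\nabla f(x))$ and define

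$$\mathcal D:=\big\{(y,A)\in\Theta\times\mathbb R^{m\times n}\mid\operatorname{span}N_\Theta(y)\cap\ker A^*\ne\{0\}\big\}.$$

**Lemma 7.1 (the set of degenerate 1-jets).**

**(i)** *The set $\mathcal D$ is semialgebraic and has codimension at least $n+1$ in $\mathbb R^m\times\mathbb R^{m\times n}$.*

**(ii)** *For each $K>0$ there is $\gamma>0$ with the following property. Suppose that $\|(y_j,A_j)\|\le K$, that $\{\lambda_j\}$ is bounded, and that $(\eta_j,\mu_j)\in T_G(y_j,\lambda_j)$ with $\|\mu_j\|=1$. If $\varepsilon_j:=\|A_j^*\mu_j\|^2+\langle\mu_j,\eta_j\rangle\to0$, then $\operatorname{dist}((y_j,A_j);\mathcal D)=O(\varepsilon_j^\gamma)$.*

**Proof.** Semialgebraicity follows from the Tarski–Seidenberg theorem. Partition $\Theta$ into finitely many semialgebraic $\mathcal C^1$ manifolds $M$. For $y\in M$ we have $\operatorname{span}N_\Theta(y)\subset T_M(y)^\perp$. So the pairs $(y,\mu)$ with $\mu$ a unit vector in $\operatorname{span}N_\Theta(y)$ form a set of dimension at most $m-1$. For each pair, the equation $A^*\mu=0$ has codimension $n$. Hence $\dim\mathcal D\le m-1+mn-n$, which proves (i).

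Let $\omega(\varepsilon)$ be the supremum of $\operatorname{dist}((y,A);\mathcal D)$ over all data as in (ii) with $\|\lambda\|\le1$ and $\|A^*\mu\|^2+\langle\mu,\eta\rangle\le\varepsilon$, where $\sup\emptyset:=0$. By compactness and Proposition 3.2, $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Since $\omega$ is semialgebraic, $\omega(\varepsilon)\le\varepsilon^\gamma$ for some $\gamma>0$ and all small $\varepsilon$.

If $\|\lambda_j\|\le R$ with $R\ge1$, then $(R\eta_j,\mu_j)\in T_G(y_j,\lambda_j/R)$. The distance in (ii) is therefore at most $\omega(R\varepsilon_j)$. ∎

**Theorem 7.2 (finite order throughout almost every family).** *Let $F\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be $\mathcal C^\infty$-smooth, and let $\mathcal P$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree at most $2d+1$. Then Lebesgue almost every $q\in\mathcal P$ has the following property. For every $b\in\mathbb R^d$, the system $F(x,b)+q(x)\in\Theta$ is nondegenerate of some finite order at every feasible point for every normal vector.*

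**Proof.** We show that infinite order forces many nearly degenerate points, and that this is a rare event.

**Claim 1:** *Suppose that a system with $f\in\mathcal C^\infty$ has no finite order at $\bar x$ for $\bar v$. Then for each $l\in\mathbb N$ and every small $t>0$ there is $x$ with $\|x-\bar x\|=t$ and $\operatorname{dist}(j^1f(x);\mathcal D)<t^l$.*

Take $\gamma$ from Lemma 7.1(ii) for $K=\|j^1f(\bar x)\|+1$. Choose $k\ge l+1$ with $\gamma(2k-2)\ge l+1$. A $k$-degenerate sequence then satisfies $\operatorname{dist}(j^1f(x_j);\mathcal D)=O(t_j^{l+1})$.

Let $p$ be the $(l+1)$-jet of $f$, so that $j^1f(x)-j^1p(x)=O(\|x-\bar x\|^{l+1})$. The semialgebraic set

$$\big\{t>0\mid\operatorname{dist}(j^1p(x);\mathcal D)<t^l/2\ \text{ for some }x\text{ with }\|x-\bar x\|=t\big\}$$

contains $t_j$ for all large $j$. It therefore contains an interval $(0,t_0)$. Returning from $p$ to $f$ proves the claim.

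Now put $N:=d+1$ and $\nu:=(2d+1)Nm(n+1)$. Fix $K\in\mathbb N$, and for $t\in(0,1)$ set $\delta:=t^{\nu+1}$. Call a tuple $(b,x_1,\dots,x_N)$ *admissible* if its entries have norm at most $K$ and the points $x_i$ are at mutual distances at least $t$. Let $\mathcal E_t$ be the set of $q\in\mathcal P$ with $\|q\|\le K$ for which some admissible tuple satisfies

$$\operatorname{dist}\big(j^1(F(\cdot,b)+q)(x_i);\mathcal D\big)<\delta,\qquad i=1,\dots,N.\tag{7.1}$$

**Claim 2:** *The outer measure of $\mathcal E_t$ is at most $Ct$, with $C$ independent of $t$.*

Choose a maximal $\delta$-separated set of admissible tuples. It has at most $C\delta^{-(d+Nn)}$ elements. By Lipschitz continuity, each $q\in\mathcal E_t$ satisfies (7.1) at one of these tuples, with $C\delta$ in place of $\delta$.

Fix such a tuple and consider the linear mapping $\mathcal L(q):=(j^1q(x_i))_{i=1}^N$. Define

$$\ell_i(x):=\prod_{i'\ne i}\frac{\|x-x_{i'}\|^2}{\|x_i-x_{i'}\|^2}.$$

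This polynomial has degree $2d$ and coefficients of size $O(t^{-2d})$. It vanishes together with its gradient at $x_{i'}$ for $i'\ne i$, while $\ell_i(x_i)=1$ and $\nabla\ell_i(x_i)=O(1/t)$. Hence

$$(y_i,A_i)_{i=1}^N\ \longmapsto\ \sum_{i=1}^N\ell_i(x)\Big[y_i+\big(A_i-y_i\nabla\ell_i(x_i)^*\big)(x-x_i)\Big]$$

is a right inverse of $\mathcal L$ of norm $O(t^{-(2d+1)})$. So each of the $Nm(n+1)$ singular values of $\mathcal L$ is at least $t^{2d+1}/C$. By Fubini's theorem, for every Borel set $W$ the set $\{q\mid\|q\|\le K,\ \mathcal L(q)\in W\}$ has measure at most $Ct^{-\nu}\operatorname{vol}(W)$.

The $\delta$-neighborhood of a bounded semialgebraic set of codimension at least $n+1$ has volume $O(\delta^{n+1})$; see [21, Chapter 5]. By Lemma 7.1(i), the conditions at the fixed tuple thus confine $\mathcal L(q)$ to a set of volume $O(\delta^{N(n+1)})$. Summing over the tuples bounds the outer measure of $\mathcal E_t$ by

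$$C\,\delta^{-(d+Nn)}\,t^{-\nu}\,\delta^{N(n+1)}=C\delta t^{-\nu}=Ct.$$

This proves the claim.

Finally, suppose that $q$ lacks the asserted property at some $b$ and $\bar x$. Take an integer $K$ exceeding $\|q\|$, $\|b\|$, and $\|\bar x\|$. Apply Claim 1 with $l=\nu+2$ at the radii $t,2t,\dots,Nt$. It shows that $q\in\mathcal E_t$ for all small $t$. By Claim 2 and the Borel–Cantelli lemma along $t=2^{-j}$, such $q$ form a null set for each $K$. Taking the union over $K$ completes the proof. ∎

Theorems 7.2 and 5.1(i) together remove the nondegeneracy assumption of [17, Theorem 7.6] for all members of such a family at once.

**Corollary 7.3 (superlinear convergence for all parameter values).** *For almost every $q\in\mathcal P$ the following holds for every $b\in\mathbb R^d$ and every cost function $\psi\in\mathcal C^2$. If $\bar x$ is a tilt-stable local minimizer of $\psi$ subject to $F(x,b)+q(x)\in\Theta$ and MSCQ holds at $\bar x$, then for every small $r>0$ the algorithms (5.1) and [17, Algorithm 7.2] converge locally and Q-superlinearly to $\bar x$.*
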